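# Resilient Agreement against Smart Spoofers: The Smallest Networks with and without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart spoofer is a Byzantine node that can also send its neighbors packets under the identities of β other nodes, chosen anew in each round. We ask how many nodes are needed for exact agreement against a total of f omniscient smart spoofers, when the topology can be designed freely and is known to the nodes. Without impersonation the answer is 3f+1. For every fixed β ≥ 1 and f → ∞, we prove that the smallest network admitting a deterministic algorithm has (2+o(1))(β+1)f²/ln f nodes. If the nodes may draw random numbers that the spoofers see but cannot predict, the smallest network admitting agreement in polynomially many rounds has between c·f^{4/3}/ln f and C·f^{4/3} nodes. The lower bounds hold for all directed graphs and all algorithms. The randomized upper bound is attained on an explicit graph from projective geometry. Complete graphs are far from optimal: they admit no deterministic algorithm, and they need Ω(f²/ln f) nodes for agreement in polynomially many rounds.

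## 1 Introduction

Networked observers and controllers often have to take one common decision, such as raising an alarm or switching a mode, while some of them are compromised. When every packet has an authentic sender, the cost of such an agreement is well understood. Against f Byzantine nodes, 3f+1 nodes are necessary and sufficient [3], the feasible directed graphs have been characterized [4], and an extra link never hurts.

Safi [1] removed the authenticity assumption from the resilient observers of Mitra and Sundaram [2]. The resulting adversary, the *smart spoofer*, is a Byzantine node that can also impersonate β nodes in each update window. That paper proposes strong (3(β+1)f+1)-robustness as a condition for estimation, which O(f) nodes can meet. It argues that randomization relaxes the condition, and it leaves consensus for future work. We take up that problem and determine what impersonation costs and how much of the cost randomization recovers.

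Earlier work treats parts of this adversary. Physical fingerprints are used against spoofing in [5], but they are not available in the model of [1]. Santoro and Widmayer [6] showed that moving transmission faults can prevent deterministic agreement. Okun [7] studied an external impersonator in a complete network, and iterative approximate consensus under link faults is characterized in [8].

Randomized agreement goes back to Ben-Or [9]. King and Saia [10], and later Huang, Pettie and Zhu [11], achieved polynomial time against omniscient Byzantine nodes by detecting fraudulent coins. Their tests assume that a packet can be attributed to its sender. Lewko and Lewko [12] proved an exponential lower bound against an adversary that erases memories, which a spoofer cannot do.

A smart spoofer differs from these adversaries because it has a *location*. It can mislead only its own neighbors, and one budget of identities must serve all of them. A sparse network has too little redundancy, while a dense network lets a few spoofers impersonate a node to its entire audience. To our knowledge, the resulting design problem has not been studied. For fixed β ≥ 1, at most f spoofers in total and at least f+2 nodes, our contributions are the following.

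- **Deterministic algorithms.** We characterize the graphs that admit agreement (Theorem 1). The smallest one has (2+o(1))(β+1)f²/ln f nodes, with no limit on running time (Theorem 2).
- **A randomized algorithm.** An explicit network of O(f^{4/3}) nodes reaches agreement in O(f² ln f) rounds, with exponentially small failure probability (Theorem 3).
- **Optimality of the exponent 4/3.** On every topology, agreement in polynomially many rounds requires Ω(f^{4/3}/ln f) nodes. On complete graphs it requires Ω(f²/ln f) nodes (Theorems 4 and 5).

Section 2 states the problem and Section 3 presents the randomized scheme. Section 4 contains the results and proofs. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Notations

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes and no loops. The in-neighbors of node $i$ form the set $\mathcal N_i$. For $S\subseteq\mathcal V$, $\partial S$ is the set of edges entering $S$ from outside. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the sum of absolute values of all entries, and $\mathbf 1_S$ for the indicator vector of $S$.

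We use the Chernoff, Bernstein, Azuma–Hoeffding and Paley–Zygmund inequalities. We also use the following case of [22, Theorem 4.4.5]. There is an absolute constant $C_0$ such that a matrix $\Xi$ of independent uniform signs, with at most $N$ rows and $N$ columns, satisfies

$$\Pr\big[\|\Xi\|>C_0\sqrt N\big]\le 2e^{-N}.\tag{1}$$

### 2.2 Adversarial Model

All nodes know $\mathcal G$, $f$ and $\beta$. Time proceeds in rounds. In each round, every regular node may draw an independent random symbol. It then sends one packet on each outgoing edge and reads one packet on each incoming edge. Its *history* consists of its input, its symbols and the packets it has read. We call one fixed packet *blank*.

**Definition 1 (Smart spoofers).** A set $\mathcal A$ of at most $f$ spoofers is fixed before the execution. It is unknown to the regular nodes $\mathcal R=\mathcal V\setminus\mathcal A$. In each round, every $s\in\mathcal A$ chooses a set $I_s$ of at most $\beta$ regular nodes to impersonate. An edge $(j,i)$ with $i\in\mathcal R$ is *captured* if

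$$j\in I_s\cup\{s\}\quad\text{for some }s\in\mathcal A\cap\mathcal N_i .$$

The spoofers jointly decide what is read on each captured edge, and may leave a genuine packet in place. They make all choices after seeing every history, including the symbols and packets of the current round. They cannot predict future symbols or change the memory of a regular node.

If $Z$ is a possible set of captured edges for one round, we call $(\mathcal A,Z)$ an *attack of* $\mathcal A$. Throughout,

$$f\ge1,\qquad \beta\ge1,\qquad N\ge f+2,\qquad b=(\beta+1)f .$$

The edges captured by an attack have at most $b$ distinct senders.

**Remark 1.** In [1], a spoofer uses $\alpha$ identities per time step, every node updates within $\bar k$ steps, delays are at most $\bar\tau$, and only the last packet on each edge is kept. If all regular nodes update at the multiples of $\bar k$, the spoofers can carry out Definition 1 with $\beta=\alpha\bar k-1$ [1, Lemma 1]. Our lower bounds therefore apply to that setting when $\alpha\bar k\ge2$.

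Conversely, nodes that can read the global clock can emulate a round in $2(\bar k+\bar\tau)$ steps. They repeat their packets at every update in this window and use the last reading they make in it. That reading was sent during the window, so our algorithms apply with $\beta=2\alpha(\bar k+\bar\tau)$.

### 2.3 Problem Statement

**Definition 2 (Resilient agreement).** Every regular node has a binary input. An execution *succeeds* if all regular nodes output the same value and that value is the input of a regular node.

- A *deterministic algorithm* must succeed in every execution, with each regular node deciding after finitely many rounds.
- In a *$T$-round randomized algorithm*, each output is a function of the node's history after $T$ rounds. The success probability must be at least $3/4$ for all inputs, spoofer sets and strategies. Symbols and packets range over finite sets of arbitrary size.

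Let $N_{\rm det}(f)$ be the least $N\ge f+2$ for which some $N$-node graph admits a deterministic algorithm. Let $N_{\rm rand}(f,T)$ be the corresponding number for randomized algorithms with at most $T$ rounds. Our aim is to determine $N_{\rm det}(f)$, and $N_{\rm rand}(f,T)$ for polynomial $T$.

## 3 Resilient Randomized Agreement

### 3.1 The Network

Let $q$ be a prime power. The nodes of $\mathcal G_q$ are the one-dimensional subspaces of $\mathbb F_q^5$. Let $\Gamma(i)$ be the set of nodes orthogonal to $i$ under the standard dot product. Distinct orthogonal nodes are joined in both directions. If $i\in\Gamma(i)$, the packet from $i$ to itself is kept internally and cannot be captured. Counting subspaces gives

$$\lambda:=|\Gamma(i)\cap\Gamma(j)|=q^2+q+1\quad(i\ne j),\qquad d:=|\Gamma(i)|=q\lambda+1,\qquad N=qd+1 .$$

A spoofer that impersonates $j$ therefore reaches less than a $1/q$ fraction of $\Gamma(j)$.

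### 3.2 Relaying and Local Filtering

The procedure RELAY distributes one message $M_j$ from each node $j$ in three rounds.

1. Each node $j$ sends $M_j$ to $\Gamma(j)$.
2. Each node $r$ reports what it read to $\Gamma(r)$. Node $v\ne j$ takes the majority report from $\Gamma(j)\cap\Gamma(v)$ as its version of $M_j$. Node $j$ uses $M_j$ itself.
3. Each node $v$ sends all its versions to $\Gamma(v)$. For each $j$, node $i$ takes the majority version from $\Gamma(i)$.

Majorities are strict. A missing majority or a malformed value is replaced by zero.

In the procedure APPROX, every node starts with a vector with entries in $\{-1,0,1\}$. The nodes repeat the following $\lceil\log_2(2N^3)\rceil$ times. They RELAY their current vectors. In each coordinate, a node discards the $\lfloor N/4\rfloor$ largest and the $\lfloor N/4\rfloor$ smallest of the $N$ values and adopts the midpoint of the remaining range. After $k$ repetitions, a well-formed entry is a multiple of $2^{-k}$ in $[-1,1]$.

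### 3.3 The Weighted Coin

Ties are broken by a weighted sum of random signs. As in [10, 11], nodes that distort the sum lose weight. Here, however, regular nodes can be framed by impersonation, and different nodes hold slightly different evidence. We deal with both issues by a convex projection.

For an $N\times N$ matrix $M$, define the norm

$$\nu(M)=\min_{M=P+Q}\Big(\sqrt{f/N}\,\|P\|+\frac{\|Q\|_1}{N}\Big).$$

The term $P$ accounts for honest randomness and the term $Q$ for scattered forgeries.

**Algorithm 1 (node $i$).** Let $z_i\in\{-1,1\}$ be the input. Run $J=\lfloor10^4f^2/N\rfloor+1$ epochs, starting with the weight vector $w^i_0=\mathbf 1$. Epoch $e$ consists of $N$ steps of the following form.

1. Run APPROX on the values $z_j$ to obtain $y_i$.
2. Draw a uniform sign $\xi_i$ and RELAY it. Run APPROX on the vector of the $N$ signs obtained, with result $x^i\in[-1,1]^N$.
3. Set $z_i=\operatorname{sgn}\big(2Ny_i+\langle w^i_{e-1},x^i\rangle\big)$, where $\operatorname{sgn}0=1$.

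Let $X^i_e$ be the matrix whose columns are the $N$ vectors $x^i$ of epoch $e$. At the end of the epoch, let $w^i_e$ be the point nearest to $\mathbf 1$ in the compact convex set

$$K^i_e=\Big\{w\in[0,1]^N:\ \nu\big(\operatorname{diag}(w)X^i_{e'}\big)\le\frac{\sqrt N}{100}\ \text{ for all }e'\le e\Big\}.\tag{2}$$

After epoch $J$, output $z_i$.

Packets have $O(N^2\ln N)$ bits, and the weights solve a convex program of polynomial size.

## 4 Main Results

For a fixed $\mathcal A$, a *configuration* is the list of histories of the regular nodes after a given number of rounds. Two configurations at the same time are *adjacent* if they differ at no more than one node. A *chain* is a finite sequence of configurations in which consecutive members are adjacent.

**Lemma 1.** Any two initial configurations are joined by a chain. Given a configuration and the symbols of the next round, any two possible successors are joined by a chain of possible successors.

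*Proof.* For initial configurations, change one input at a time. For a successor, go through the captured edges one at a time. Restore the genuine packet if the sender is regular, and deliver a blank otherwise. Each change is admissible and affects one receiver. Every successor is thereby joined to the same one. ∎

### 4.1 Spoof-Resilient Topologies for Agreement

This subsection adapts three classical tools to spoofers: coupled executions [17], bivalence [6, 18] and the phase king method [19].

**Definition 3.** Two attacks $(\mathcal A,Z)$ and $(\mathcal A',Z')$ *isolate* a nonempty set $S$ if $S\cap(\mathcal A\cup\mathcal A')=\emptyset$ and $\partial S\subseteq Z\cup Z'$.

- The graph is *split-free* if there are no attacks $a,a_0,a_1$ and disjoint sets $S_0,S_1$ such that $a$ and $a_\sigma$ isolate $S_\sigma$ for $\sigma=0,1$.
- A node $u\notin\mathcal A$ is an *anchor* for $\mathcal A$ if it lies in every set isolated by two attacks of $\mathcal A$.

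Suppose two executions repeat, in every round, two attacks that isolate $S$. The spoofers can then *mirror* $S$ as follows. If an edge of $\partial S$ is captured in only one execution, they deliver there the genuine packet of the other execution. If it is captured in both, they deliver blanks. They leave packets inside $S$ untouched. If the nodes of $S$ start with the same histories and use the same symbols in both executions, their histories remain equal forever.

**Lemma 2.** If $\mathcal G$ admits a deterministic or randomized algorithm, then it is split-free and all its in-degrees are at least $2b+1$.

*Proof.* Suppose that $a,a_0,a_1,S_0,S_1$ violate split-freeness. Run three executions $W,W_0,W_1$ that repeat these three attacks. All inputs in $W_\sigma$ equal $\sigma$. In $W$, the nodes of $S_\sigma$ have input $\sigma$ and use the same symbols as in $W_\sigma$. All other symbols are independent.

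Mirror $S_\sigma$ between $W$ and $W_\sigma$ for both values of $\sigma$. The instructions do not conflict, because $\partial S_0\cap\partial S_1=\emptyset$. Each execution is admissible, since its spoofers can simulate the other two. A node of $S_\sigma$ outputs $\sigma$ with probability at least $3/4$. Hence $W$ fails with probability at least $1/2$, a contradiction.

Now suppose $|\mathcal N_v|\le2b$, and write $\mathcal N_v=P\cup P_0$ with $|P|,|P_0|\le b$. A set $\mathcal A$ of $\min(f,|P|)$ spoofers inside $P$ can impersonate the rest of $P$. This gives an attack $a$ capturing all edges from $P$ to $v$. Define $a_0$ from $P_0$ in the same way, and let $a_1$ be an attack of $\{v\}$. Then $a,a_0$ isolate $\{v\}$, while $a,a_1$ isolate the nonempty set $\mathcal V\setminus(\mathcal A\cup\{v\})$. So $\mathcal G$ is not split-free. ∎

**Theorem 1.** A graph admits a deterministic algorithm if and only if it is split-free and every set of at most $f$ nodes has an anchor.

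*Proof. Necessity.* Lemma 2 gives split-freeness. Suppose $\mathcal A$ has no anchor, and consider only executions with spoofer set $\mathcal A$. Call a configuration $\sigma$-valent if all its continuations decide $\sigma$, and bivalent if both decisions are possible.

Suppose two configurations differ only at $u$. Two attacks of $\mathcal A$ isolate a set that avoids $u$, and mirroring this set gives continuations with the same decision. Thus every chain from a 0-valent to a 1-valent configuration contains a bivalent one. By Lemma 1, some initial configuration is bivalent, and every bivalent configuration has a bivalent successor. This yields an execution in which no regular node ever decides.

*Sufficiency.* In an *exchange*, each node sends its whole view to all its out-neighbors for $N$ rounds. Its view consists of its starting value and everything it has read during the exchange.

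For two runs of an exchange, let $S_t$ be the set of nodes that are regular in both and have equal views after $t$ rounds. These sets decrease with $t$. An edge of $\partial S_t$ that is captured in neither run in round $t+1$ carries different packets in the two runs. Therefore

$$S_{t+1}=S_t\neq\emptyset\ \Longrightarrow\ \text{the two attacks of round }t+1\text{ isolate }S_t.\tag{3}$$

Run an exchange on bits. Node $i$ sets $g_i=\sigma$ if its view also occurs in a run where it is regular and all regular nodes start with $\sigma$. This can hold only for its own bit. Otherwise it sets $g_i=1/2$. Unanimous bits are preserved.

Suppose $g_i=0$ and $g_j=1$ for two regular nodes. Comparing the actual run with the two witnessing runs gives two decreasing sequences of nonempty sets. They are disjoint because their starting bits differ. In some round neither set shrinks, and (3) contradicts split-freeness. So the values $g_i$ differ by at most $1/2$.

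Apply the same procedure to the indicators of $g_i\ge1/2$ and of $g_i=1$, and let $y_i$ be the average of the two results. One of these indicators is unanimous. Hence the $y_i$ differ by at most $1/4$, and unanimous bits are still preserved.

The algorithm has one phase for each set $\mathcal A'$ of at most $f$ nodes. In this phase:

1. The nodes compute $y_i$ from their current bits.
2. They run an exchange in which a fixed anchor $u$ of $\mathcal A'$ starts with the indicator of $y_u\ge1/2$. The other nodes start with nothing.
3. If $y_i\in\{0,1\}$, node $i$ adopts $y_i$. Otherwise it adopts the anchor's bit in any run with spoofer set $\mathcal A'$ that matches its view, or 0 if there is none.

Every phase preserves unanimity. Consider the phase with $\mathcal A'=\mathcal A$. For two runs with spoofer set $\mathcal A$ and different anchor bits, $u\notin S_t$. By (3), $S_t$ shrinks in every round until it is empty. Thus the view of each regular node determines the anchor's bit. Any $y_i\in\{0,1\}$ also equals this bit, since $|y_i-y_u|\le1/4$. This phase therefore ends in unanimity. ∎

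### 4.2 Smallest Networks for Deterministic Algorithms

Call $\mathcal A$ *dominating* if every node outside it has an in-neighbor in it. A dominating set of at most $f$ nodes has no anchor. Indeed, if all its members impersonate $u$, they isolate $\mathcal V\setminus(\mathcal A\cup\{u\})$. In particular, **no complete graph admits a deterministic algorithm**.

Large degrees are necessary by Lemma 2, but they create small dominating sets. Random graphs balance these two requirements optimally.

**Lemma 3.** Fix $\beta$ and $\eta\in(0,1/2)$. Put $D=(2+\eta)b$, $p=(1-\eta)(\ln f)/f$ and $N=\lceil D/p\rceil$. Include each directed edge independently with probability $p$. With probability tending to one as $f\to\infty$, the graph satisfies the conditions of Theorem 1.

*Proof.* We have $D=\Theta(f)$ and $N=\Theta(f^2/\ln f)$. With probability tending to one:

- (a) All in-degrees and out-degrees are $(1+o(1))D$.
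- (b) Any two nodes have at most $\ln^2f$ common out-neighbors.
- (c) Every set $X$ spans at most $p|X|^2+D^{2/3}|X|$ edges.
- (d) For every $\mathcal A$ with $|\mathcal A|\le f$, at least $Nf^{\eta-1}/2$ nodes outside $\mathcal A$ have no in-neighbor in $\mathcal A$.

Properties (a) and (b) follow from Chernoff bounds; the mean in (b) is $O(\ln f)$. By Bernstein's inequality, (c) fails for a given set of size $x$ with probability at most $\exp(-D^{1/3}x/3)$, and there are at most $N^x$ such sets. The count in (d) is binomial with mean at least $(1-o(1))Nf^{\eta-1}$. So (d) fails for a given set with probability $\exp(-\Omega(f^{1+\eta}/\ln f))$, and there are $\exp(O(f\ln f))$ sets.

By (a) and (c),

$$|X|\le N/2\ \Longrightarrow\ \text{at least }(\tfrac12-o(1))D|X|\text{ edges enter }X,\text{ and at least that many leave it.}\tag{4}$$

*Split-freeness.* Let two attacks isolate $S$. Each node of $S$ has at most $2b$ in-neighbors outside $S$, and hence at least $(\eta-o(1))b$ inside. By (c), $|S|\ge\eta N/3$. The two attacks capture at most $(2+o(1))bD=o(ND)$ edges. By (4), $|S|>N/2$. So no two isolated sets are disjoint.

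*Anchors.* Fix $\mathcal A$ and let $U$ be the set of nodes counted in (d). All edges ending in $U$ start outside $\mathcal A$. By averaging, some $u\notin\mathcal A$ has at least $(1-o(1))D|U|/N\ge f^\eta$ out-neighbors in $U$.

Suppose two attacks of $\mathcal A$ isolate a set $S$ with $u\notin S$. Edges ending in $U$ cannot be captured, so these out-neighbors lie outside $S$. Hence $X=\mathcal V\setminus(S\cup\mathcal A)$ satisfies $f^\eta\le|X|<N/2$.

At most $f|X|\le D|X|/4$ edges go from $X$ to $\mathcal A$. By (4), at least $Df^\eta/5$ edges go from $X$ to $S$, and all of them must be captured by impersonation. By (b), two attacks capture at most $2\beta f\ln^2f$ edges in this way. This is too few for large $f$, so $u$ is an anchor. ∎

**Theorem 2.** For fixed $\beta\ge1$ and $f\to\infty$,

$$N_{\rm det}(f)=(2+o(1))\,\frac{(\beta+1)f^2}{\ln f}.$$

*Proof.* Lemma 3, with $\eta$ arbitrarily small, gives the upper bound.

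For the lower bound, all in-degrees are at least $2b+1$ by Lemma 2. We use the standard domination argument [21]. Select each node with probability $\ln(2b+2)/(2b+2)$, and add every node left undominated. Taking expectations shows that some dominating set has size at most $N(1+\ln(2b+2))/(2b+2)$. By Theorem 1 this size exceeds $f$. Therefore

$$N>\frac{f(2b+2)}{1+\ln(2b+2)}. \qquad ∎$$

### 4.3 Analysis of the Randomized Scheme

In this subsection the graph is $\mathcal G_q$, the number $q$ exceeds a sufficiently large absolute constant, and $b\le q^3/5000$. Put $m=q^2/250$. Then $m\le\sqrt N/250$ and $f\le N^{3/4}$.

The first lemma shows that the topology reduces $\beta f$ impersonations to only $O(\sqrt N)$ effective ones.

**Lemma 4.** In each call of RELAY there is a set $\mathcal D$ of at most $m$ regular nodes such that every regular node recovers $M_j$ for all $j\in\mathcal R\setminus\mathcal D$.

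*Proof.* For any $B\subseteq\mathcal V$, double counting gives $\sum_v|\Gamma(v)\cap B|=d|B|$ and $\sum_v|\Gamma(v)\cap B|^2=d|B|+\lambda|B|(|B|-1)$. Since $d^2=\lambda N+d-\lambda\ge\lambda N$,

$$\sum_v\Big(|\Gamma(v)\cap B|-\frac{d|B|}N\Big)^2\le d|B|.\tag{5}$$

Let $\mathcal D$ consist of the nodes impersonated by more than $q/20$ spoofers in the first round. Then $|\mathcal D|\le20\beta f/q\le m$.

Fix $j\in\mathcal R\setminus\mathcal D$. Let $B\subseteq\Gamma(j)$ consist of the spoofers in $\Gamma(j)$ and the nodes whose edge from $j$ is captured in the first round. Then $|B|\le f+q\lambda/20\le d/10$, so $d|B|/N\le(\lambda+1)/10\le\lambda/8$.

A regular node $v$ obtains a wrong version of $M_j$ in the second round only in one of two cases.

- At least $\lambda/4$ members of $\Gamma(v)$ lie in $B$. By (5), this holds for at most $6.4\,d^2/\lambda^2\le7(q+1)^2$ nodes.
- At least $\lambda/4$ edges from regular nodes to $v$ are captured in that round. At most $\beta f\lambda$ edges with regular senders are captured in total, so this holds for at most $4\beta f$ nodes.

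In the third round, each regular node therefore reads at most $7(q+1)^2+4\beta f+b<d/2$ wrong versions of $M_j$. ∎

**Lemma 5.** In each coordinate, the results of APPROX at regular nodes lie in the range of their starting values and differ by at most $N^{-3}$.

*Proof.* This is the usual trimming argument [20]. Let $t=\lfloor N/4\rfloor\ge f+m$. In one repetition, Lemma 4 shows that all regular nodes share a list of at least $N-t\ge2t+1$ correct values of regular nodes. Each node has at most $t$ further values. After trimming, its range lies within the range of the shared list and contains the median of that list. Taking midpoints therefore at least halves the spread, which is initially at most 2. ∎

Fix a regular reference node $o$.

**Lemma 6.** Once the regular nodes hold the same $z_i$, they keep it. If a step of epoch $e$ ends without unanimity, then

$$\big|2Ny_o+\langle w^o_{e-1},x^o\rangle\big|\le1.\tag{6}$$

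*Proof.* If all regular nodes hold $\sigma\in\{-1,1\}$, then $y_i=\sigma$ by Lemma 5. The inner product in step 3 has absolute value at most $N$, so the sign is unchanged.

For the second claim, let $i$ be regular and omit the epoch index. The matrices recorded by $i$ and $o$ differ entrywise by at most $N^{-3}$. For $w\in[0,1]^N$, the corresponding norms in (2) therefore differ by at most $N^{-2}$. With $\rho=100N^{-5/2}$, this gives $(1-\rho)K^i\subseteq K^o$ and $(1-\rho)K^o\subseteq K^i$.

The projection inequality $\langle\mathbf 1-w^o,(1-\rho)w^i-w^o\rangle\le0$ yields $\langle\mathbf 1-w^o,w^i-w^o\rangle\le\rho N$. Adding the same inequality with $i$ and $o$ exchanged gives

$$\|w^i-w^o\|^2\le2\rho N=200N^{-3/2}.$$

By Lemma 5, the arguments of the sign function at $i$ and $o$ thus differ by at most $3N^{-2}+\sqrt{200}\,N^{-1/4}\le1$. If (6) fails, all regular nodes obtain the same sign. ∎

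**Theorem 3.** Let $q$ be a sufficiently large prime power and let $(\beta+1)f\le q^3/5000$. On $\mathcal G_q$, Algorithm 1 takes $O((f^2+N)\ln N)$ rounds and succeeds with probability $1-e^{-\Omega(N)}$.

*Proof.* There are $JN\le10^4f^2+N$ steps, each of $O(\ln N)$ rounds. By Lemma 6, it suffices to show that some step ends in unanimity. We omit the superscript $o$.

*Regular nodes keep most of their weight.* By Lemmas 4 and 5, in each step $x_j=\xi_j$ for all but at most $m$ regular nodes $j$. Hence

$$\operatorname{diag}(\mathbf 1_{\mathcal R})X_e=\Xi_e+Q_e,\qquad\|Q_e\|_1\le2mN,$$

where $\Xi_e$ has the true signs in its regular rows and zeros elsewhere. By (1), except with probability $2Je^{-N}$, every epoch satisfies

$$\nu\big(\operatorname{diag}(\mathbf 1_{\mathcal R})X_e\big)\le C_0\sqrt f+2m\le\sqrt N/100 .$$

In that case $\mathbf 1_{\mathcal R}\in K_e$, and so

$$\|\mathbf 1-w_e\|^2\le f\qquad(0\le e\le J).\tag{7}$$

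*The true coin is often large.* In a step with weight vector $w$, put $H=\sum_{j\in\mathcal R}w_j\xi_j$ and $s^2=\sum_{j\in\mathcal R}w_j^2$. Both $w$ and $y_o$ are determined before the signs are drawn. Conditionally on the past, $H$ is symmetric with variance $s^2$ and fourth moment at most $3s^4$. Paley–Zygmund gives $\Pr[|H|\ge s/2]\ge3/16$.

Call the step *good* if $|2Ny_o+H|\ge s/2$. By symmetry, its conditional probability of being good is at least $3/32$. By Azuma–Hoeffding, except with probability $Je^{-N/512}$, every epoch has at least $N/16$ good steps.

*Preventing agreement moves the weights.* Assume that neither exceptional event occurs and that no step ends in unanimity. By (7), $s\ge\sqrt{N-f}-\sqrt f\ge0.8\sqrt N$. In a good step, (6) then implies

$$\Big|\sum_{j\in\mathcal A}w_jx_j\Big|\ge0.4\sqrt N-2m-1\ge0.32\sqrt N .$$

Define

$$G_e(w)=\frac1N\sum_{t=1}^N\Big|\sum_{j\in\mathcal A}w_j(X_e)_{jt}\Big|.$$

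We have shown that $G_e(w_{e-1})\ge\sqrt N/50$. On the other hand, for any decomposition $\operatorname{diag}(w)X_e=P+Q$, Cauchy–Schwarz gives

$$G_e(w)\le\frac{\|P^{\mathsf T}\mathbf 1_{\mathcal A}\|}{\sqrt N}+\frac{\|Q\|_1}N\le\sqrt{f/N}\,\|P\|+\frac{\|Q\|_1}N .$$

Thus (2) implies $G_e(w_e)\le\sqrt N/100$. The function $G_e$ is $\sqrt f$-Lipschitz, so $\|w_e-w_{e-1}\|^2\ge N/(10^4f)$.

Since $w_e\in K_e\subseteq K_{e-1}$, where $K_0=[0,1]^N$, the projection inequality gives

$$\|\mathbf 1-w_e\|^2\ge\|\mathbf 1-w_{e-1}\|^2+\|w_e-w_{e-1}\|^2 .$$

Summing over the epochs yields $\|\mathbf 1-w_J\|^2\ge JN/(10^4f)>f$, which contradicts (7). ∎

### 4.4 Limits of Randomization

We now show that no topology or algorithm improves the exponent $4/3$. The difficulty is that impersonation does not erase a random symbol. A node that is released can reveal its true history. We therefore need to influence arbitrarily many future symbols while interfering with few nodes in total.

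Haitner and Karidi-Heller [14] showed that about $\sqrt n$ adaptive corruptions fix the outcome of any $n$-party coin-flipping protocol, with a slowly vanishing failure probability. Our spoofers see a symbol before replacing it, but we need an exponentially small failure probability. For one symbol per party, such bounds come from couplings [15, 16]. The next lemma uses a coupling to the conditioned law, following Marton [16], and allows any number of symbols per node.

**Lemma 7.** Let $\omega_1,\dots,\omega_L$ be independent symbols with finite ranges, each owned by one of $n$ nodes. Let $E$ be an event of probability at least $1/2$. There is a randomized procedure that reads the symbols in order, may permanently *mark* their owners, and replaces each $\omega_t$ by some $\omega_t'$ before reading the next symbol, such that:

- $\omega'\in E$ almost surely;
- $\omega'_t=\omega_t$ unless its owner is marked at or before step $t$;
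- for $0<k\le n$, at least $k$ nodes are marked with probability at most $\sqrt2\,e^{-k^2/(11n)}$.

*Proof.* Let $p_t$ be the law of $\omega_t$. Let $r_t$ be its conditional law given $E$ and given that the preceding symbols equal $\omega'_1,\dots,\omega'_{t-1}$. Keep a number $h_i\in(0,1]$ for each node, initially 1.

At step $t$, let $i$ be the owner, and write $p=p_t$, $r=r_t$ and $h=h_i$. If $i$ is unmarked and $\omega_t=a$, keep this symbol and leave $i$ unmarked with probability $\min\{1,r(a)/(hp(a))\}$. In all other cases, mark $i$ and draw $\omega'_t$ with probabilities proportional to $(r-hp)_+$. Finally, replace $h_i$ by $h'(\omega'_t)$, where

$$h'(a)=\min\{1,\ hp(a)/r(a)\}.$$

We claim that, given $\omega'_1,\dots,\omega'_t$, the nodes are unmarked independently, with probabilities $h_i$. Assume this before step $t$, and condition also on the marks of all nodes other than $i$. The outcome $a$ occurs with $i$ unmarked with probability $\min\{hp(a),r(a)\}$. The remaining probability equals $\sum_a(r(a)-hp(a))_+$, so the outcome $a$ occurs with $i$ marked with probability $(r(a)-hp(a))_+$.

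These two probabilities add up to $r(a)$ and do not depend on the other marks. This proves the claim. It also shows that $\omega'$ has the law of $\omega$ conditioned on $E$.

To count the marks, put $c(h)=(1+h)/(2\sqrt h)$. For $r(a)>0$,

$$\sqrt{p(a)r(a)}\;c(h'(a))\le\frac{hp(a)+r(a)}{2\sqrt h}.$$

This is an identity when $hp(a)\le r(a)$, and is the arithmetic–geometric mean inequality otherwise. The right-hand sides sum to at most $c(h)$. Hence

$$\prod_{l\le t}\sqrt{\frac{p_l(\omega'_l)}{r_l(\omega'_l)}}\ \prod_{i=1}^n c(h_i)$$

is a supermartingale starting at 1. At $t=L$, the first product equals $\sqrt{\Pr[E]}$. The final values therefore satisfy $\mathbb E\prod_ic(h_i)\le\sqrt2$.

Since $c(h)^2\ge1+(1-h)^2/4$, Cauchy–Schwarz gives $1+\theta(1-h)\le\sqrt{1+4\theta^2}\,c(h)$ for $\theta>0$. If $Y$ is the number of marked nodes, conditional independence yields

$$\mathbb E(1+\theta)^Y=\mathbb E\prod_i\big(1+\theta(1-h_i)\big)\le\sqrt2\,e^{2\theta^2n}.$$

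Take $\theta=k/(4n)\le1/4$, so that $\ln(1+\theta)\ge7\theta/8$. Markov's inequality gives $\Pr[Y\ge k]\le\sqrt2\,e^{-3k^2/(32n)}$, which implies the stated bound. ∎

Say that $\mathcal A$ *can replace $k$ nodes* if, for every set of at most $k$ regular nodes, some attack of $\mathcal A$ captures all edges from that set to regular nodes. The next proof combines Lemma 7 with a probabilistic form of bivalence, in the spirit of [12, 13].

**Lemma 8.** Suppose a spoofer set $\mathcal A$ can replace $k$ nodes, where $1\le k\le n/2$ and $n=N-|\mathcal A|$. Then every $T$-round randomized algorithm satisfies

$$T+1\ge\tfrac14\,e^{k^2/(11N)}.$$

*Proof.* Put $\delta=\sqrt2\,e^{-k^2/(11N)}$. For a configuration $C$, let $V_\sigma(C)$ be the minimum, over strategies of $\mathcal A$ from $C$, of the probability that all regular nodes output $\sigma$. All alphabets are finite, so backward induction gives

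$$V_\sigma(C)=\mathbb E\,\min_{C'}V_\sigma(C').\tag{8}$$

Here the expectation is over the symbols of the next round, and $C'$ ranges over the successors possible with those symbols.

*Step 1: for adjacent $C,C'$, some $\sigma$ satisfies $V_\sigma(C)\le\delta$ and $V_\sigma(C')\le\delta$.*

Let the configurations agree outside the regular node $u$. Consider the reference continuation in which only blanks arrive from $\mathcal A\cup\{u\}$ and all other packets are genuine. As a function of their future symbols, the other $n-1$ regular nodes behave identically from $C$ and from $C'$. For some $\sigma$, with probability at least $1/2$, at least half of them output $1-\sigma$. Apply Lemma 7 to this event.

The spoofers simulate the reference continuation with the symbols $\omega'$. In each round, they impersonate $u$ and all nodes marked so far, and deliver the simulated packets. This is possible throughout unless $k$ nodes become marked, which has probability at most $\delta$.

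When it is possible, induction on the rounds shows that every unmarked node other than $u$ has exactly its simulated history. Since $k-1<(n-1)/2$, one of these nodes outputs $1-\sigma$. The strategy works from both configurations.

*Step 2: if all inputs equal $1-\sigma$, then $V_\sigma\le\delta$.*

Use the reference execution in which the spoofers send blanks and impersonate nobody. With probability at least $3/4$, all regular nodes output $1-\sigma$. Apply Lemma 7 to this event, as in Step 1.

*Step 3: every chain $C_0,\dots,C_l$ contains a configuration $C_j$ with*

$$V_0(C_j)\le\max\{V_0(C_0),\delta\},\qquad V_1(C_j)\le\max\{V_1(C_l),\delta\}.$$

Take the last $j$ satisfying the first inequality. If $j=l$, the second is immediate. Otherwise $V_0(C_{j+1})>\delta$, and Step 1 gives $V_1(C_j)\le\delta$.

*Step 4: the attack.*

By Steps 2 and 3 and Lemma 1, some initial configuration has $V_0+V_1\le2\delta$. Start there. In each round, after seeing the symbols, the spoofers join a successor minimizing $V_0$ to a successor minimizing $V_1$ by a chain. They then move to the successor provided by Step 3.

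By (8), the expectation of $V_0+V_1$ increases by at most $2\delta$ per round. After $T$ rounds, $V_0+V_1$ is the indicator that all regular outputs coincide. Hence $3/4\le2(T+1)\delta$, which proves the lemma. ∎

**Theorem 4.** Suppose $\mathcal G$ admits a $T$-round randomized algorithm.

1. If $2N\ln N\le fb$, then, whatever the topology,
$$T+1\ge\frac14\exp\Big(\frac{b^4}{704\,N^3\ln^2N}\Big).$$
2. If $\mathcal G$ is complete, then $T+1\ge\frac14\exp\big(\beta^2f^2/(11N)\big)$.

*Proof.* By Lemma 2, all in-degrees are at least $2b+1$, and $N\ge2b+2$. Thus every $k\le\beta f$ satisfies $k\le(N-f)/2$, as Lemma 8 requires. In a complete graph, any $f$ spoofers can replace $\beta f$ nodes. This proves part 2.

For part 1, put $g=\lceil(N\ln N)/b\rceil$. Then $g\le2(N\ln N)/b\le f$. Choose $\lfloor f/g\rfloor$ disjoint teams of $g$ nodes uniformly at random. A given team misses a given set $\mathcal N_i$ with probability at most $(1-2b/N)^g\le N^{-2}$. There are fewer than $N^2$ pairs of a team and a node. So the teams can be chosen such that each contains an in-neighbor of every node.

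Make all team members spoofers. If the members of a team impersonate the same $\beta$ nodes, they capture all edges from these nodes to regular nodes. The spoofers can therefore replace

$$k=\beta\lfloor f/g\rfloor\ge\frac{\beta fb}{4N\ln N}\ge\frac{b^2}{8N\ln N}$$

nodes. Lemma 8 completes the proof. ∎

**Theorem 5.** Fix $\beta\ge1$ and $\kappa\ge3$. There are constants $c,C>0$, depending only on $\beta$ and $\kappa$, such that for all sufficiently large $f$,

$$c\,\frac{f^{4/3}}{\ln f}\ \le\ N_{\rm rand}(f,f^\kappa)\ \le\ C f^{4/3}.$$

A complete graph admitting a randomized algorithm with at most $f^\kappa$ rounds has at least $cf^2/\ln f$ nodes.

*Proof.* Let $q$ be the least prime with $q^3\ge5000b$. By Bertrand's postulate, $\mathcal G_q$ has $O(f^{4/3})$ nodes. Theorem 3 gives an algorithm with $O(f^2\ln f)$ rounds, which is at most $f^\kappa$ for large $f$.

For the lower bound we may assume $N\le f^{4/3}$. Then part 1 of Theorem 4 applies and gives $f^4/(N^3\ln^2f)=O(\ln f)$. Part 2 gives the claim about complete graphs. ∎

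**Remark 2.** The upper bounds depend on the capacity defined in [1]: a spoofer has one budget of identities per round, shared among all its neighbors. We do not claim them for spoofers with a separate budget for each neighbor.

## 5 Illustrative Example

Take $\beta=1$, a large prime $q$, and $f=\lfloor q^3/10^4\rfloor$. The network $\mathcal G_q$ then faces $f=\Theta(N^{3/4})$ spoofers, each impersonating a single node per round. By Theorem 2, no graph on these $N$ nodes admits a deterministic algorithm.

**Scenario 1.** The nodes communicate over $\mathcal G_q$ and run Algorithm 1. By Theorem 3, they agree within $O(N^{3/2}\ln N)$ rounds, except with exponentially small probability.

**Scenario 2.** All missing links are added. By Theorem 4, every randomized algorithm now needs $\exp(\Omega(\sqrt N))$ rounds. Ignoring the new neighbors does not help, because a spoofer among them can send packets under the identities of the old ones.

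## 6 Conclusion

A single impersonation per spoofer and round raises the network size needed for deterministic agreement from $3f+1$ to $(4+o(1))f^2/\ln f$. With randomization and polynomially many rounds, the required size is $f^{4/3}$ up to a logarithmic factor. For agreement, this confirms the expectation in [1] that randomization relaxes the requirements on the network, and it determines the exponent of the gain.

Two quantitative questions remain open. One is to close the factor $\ln f$ in Theorem 5. The other is whether the leading constant in Theorem 2 can be attained in polynomially many rounds, since the algorithm of Theorem 1 tries every possible spoofer set.
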